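# Exact Resilient Output Containment for Lipschitz Leaders with a Nondegenerate Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers output containment of heterogeneous minimum-phase linear followers on a fixed directed graph, under actuator attacks that leave positive input authority. The leader trajectories are only bounded and Lipschitz, with unknown bounds. In this setting, Nematollahi, Khorasani, and Meskin obtained containment up to a residual. We remove the residual whenever the convex hull of the leaders that reach a follower has inradius eventually bounded away from zero. A continuous distributed controller then keeps the physical output inside the hull after a finite time, with bounded states and inputs. It needs no knowledge of the graph, the leader speed, the inradius, or an attack envelope. For arbitrary hulls, it can be tuned to any positive residual with bounded signals. The inradius condition, imposed only on the channels of relative degree at least two, is necessary and sufficient for asymptotic containment in that hull with bounded signals to remain possible under uniformly small perturbations of the leaders. With labeled leaders, the asymptotic effort spent on following them is worst-case optimal up to a factor depending only on the output dimension and the relative degree. The results assume noise-free signals and use unbounded time-varying gains.

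## I. INTRODUCTION

Containment control asks a network of followers to approach the moving convex hull of several leaders [2]. In adversarial environments, the leaders' models may be withheld and the followers' actuators may be corrupted. Nematollahi, Khorasani, and Meskin [1] treated both difficulties for heterogeneous linear followers, assuming only that the leaders have bounded positions and velocities. Their network commands converge to the hull. Their physical outputs satisfy

$$\limsup_{t\to\infty}\operatorname{dist}\big(y_i(t),\operatorname{co}\Phi_L(t)\big)\le\varepsilon_i,$$

where $\varepsilon_i$ is a filter constant times the asymptotic speed of the command [1, Corollary 1]. This speed is unknown, so the residual cannot be assigned in advance.

Exact results for forced leaders usually assume leaders as smooth as the followers. In [4], all agents share one linear model, and a discontinuous protocol gives exact containment, while its continuous versions give ultimate boundedness. The distributed differentiator of [5] is exact in finite time, given a bound on a higher derivative of the leader. For leaders with only bounded velocity, set input-to-state estimates are available for first-order agents [3], and funnel control gives any prescribed positive accuracy at higher relative degree [7]. Exact *tracking* is then out of reach, because an output with bounded acceleration cannot reproduce recurring corners.

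Containment, however, does not require tracking: an error smaller than the distance from the target to the boundary is harmless. This observation is used in [6], where references for planar vehicles are placed in a scaled copy of the hull. Under the information pattern of [1], the margin varies with time and is unknown. A follower may see no leader directly, and it knows neither how thin the hull is nor how fast it can collapse. A fixed bandwidth may therefore be too small, while a bandwidth that grows indefinitely can make the input unbounded.

This paper lets each follower certify its own margin online. There are four contributions. First, a linear protocol on moments of the leader positions up to order three yields a certified ball, without leader labels or graph information. Second, a filter whose time constant follows the radius of this ball gives finite-time physical containment with bounded signals, provided that the hull of the leaders reaching the follower does not degenerate. Third, we characterize, for every vector relative degree, the motions for which asymptotic containment in that hull with bounded signals is robustly possible. Finally, for speed $\nu$, inradius $w$, tolerance $\varepsilon$, and relative degree $d\ge2$, the worst-case effort is shown to be of order $\nu^d/(w+\varepsilon)^{d-1}$. With labeled leaders, the constant is independent of the graph and of the number of agents. To our knowledge, the second and third results and the dependence of the effort on $w$ are new.

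Several tools are borrowed. The two-layer separation comes from [1]. The recovery law is an asymptotic funnel controller [8], [9], and the filter contains a time-varying high-gain differentiator [10]. Moments have been used to bound the support of a measure [11] and to control the shape of swarms [12], [13]. Lipschitz selectors of convex sets are a classical subject [14], [15].

## II. PROBLEM FORMULATION

### A. Network Topology

Followers $i\in\mathcal F$ and leaders $\ell\in\mathcal T=\{1,\dots,N\}$ form a fixed digraph. The weight $a_{ij}\ge0$ or $a_{i\ell}\ge0$ is positive when follower $i$ receives from follower $j$ or leader $\ell$. Leaders receive nothing. Write the follower rows of the Laplacian as $[H_F\ \ L_{FL}]$, and let $\mathcal T_i$ be the set of leaders with a directed path to $i$.

**Assumption 1.** Every $\mathcal T_i$ is nonempty.

Then $H_F$ is a nonsingular M-matrix, $H_F^{-1}\ge0$, and $W=-H_F^{-1}L_{FL}$ is row stochastic [1], [2]. The Neumann series of $H_F^{-1}$ shows that $W_{i\ell}>0$ exactly when $\ell\in\mathcal T_i$. Put $\underline W_i=\min_{\ell\in\mathcal T_i}W_{i\ell}$.

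### B. Followers' Dynamics

Follower $i$ has input and output $u_i,y_i\in\mathbb R^m$ and the normal form

$$y_{ik}^{(d_k^i)}=(L_i\eta_i+\psi_iu_i)_k\quad(1\le k\le m),\qquad \dot\eta_i=\Gamma_i\eta_i+\Lambda_iy_i. \tag{1}$$

The external state $x_i$ collects the derivatives $y_{ik}^{(j)}$ with $0\le j<d_k^i$. Let $\bar d_i=\max_kd_k^i$.

**Assumption 2.** The matrix $\Gamma_i$ is Hurwitz, $\psi_i$ is known and invertible, and $x_i$ is measured.

The matrices $L_i,\Gamma_i,\Lambda_i$ need not be known.

### C. Leaders' Dynamics

**Assumption 3.** Each leader position $\phi_\ell:[0,\infty)\to\mathbb R^m$ is bounded and Lipschitz, with unknown constants.

Such a motion is called *admissible*. Set $\Phi_L(t)=\{\phi_\ell(t):\ell\in\mathcal T\}$ and

$$\mathcal K_i(t)=\operatorname{co}\{\phi_\ell(t):\ell\in\mathcal T_i\}\subseteq\operatorname{co}\Phi_L(t).$$

Follower $i$ learns nothing about the remaining leaders, and they might lie in $\mathcal K_i$. A distributed guarantee that covers all their motions must therefore be a guarantee of containment in $\mathcal K_i$.

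For a nonempty compact convex set $K$ with support function $h_K$, define the signed depth and the inradius by

$$\operatorname{dep}(x,K)=\min_{\|e\|=1}\big(h_K(e)-e^Tx\big),\qquad w(K)=\max_x\operatorname{dep}(x,K). \tag{2}$$

The depth is the distance to the boundary for $x\in K$, and it equals $-\operatorname{dist}(x,K)$ otherwise. It is concave and 1-Lipschitz in $x$. Both quantities are 1-Lipschitz in $K$ for the Hausdorff distance. Write $w_i(t)=w(\mathcal K_i(t))$.

### D. Actuator Attacks

The applied input is

$$u_i=\big(I+K_i^u(t)\big)u_{i,\rm nom}+f_i(t,x_i,\eta_i). \tag{3}$$

**Assumption 4.** The matrix $K_i^u$ is measurable and bounded. For some unknown $\chi_i>0$, the matrix $\Delta_i=I+\psi_iK_i^u\psi_i^{-1}$ satisfies $s^T\Delta_i(t)s\ge\chi_i\|s\|^2$ for all $s$ and almost all $t$. The map $f_i$ is Carathéodory and locally Lipschitz in the state, with a locally integrable modulus. It is bounded on bounded sets of states, uniformly for almost all $t$.

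This class contains the attacks of [1], and no growth envelope has to be known.

**Problem 1.** Under Assumptions 1–4, determine when $\operatorname{dist}(y_i,\mathcal K_i)\to0$ can be achieved with bounded states and inputs, and at what effort. The controller of follower $i$ must be continuous. It may use only time, $x_i$, its own states, messages from its in-neighbors, and the current positions of its leader neighbors.

## III. CONTROL ARCHITECTURE AND MAIN RESULTS

Each follower chooses a rate $\lambda_i>0$ and a *tolerance* $\varepsilon_i(t)>0$, which is a nonincreasing $C^1$ function with $\dot\varepsilon_i/\varepsilon_i\to0$. Examples are a constant and $1/(1+t)$.

A signal is *negligible* if it is $O(e^{-at})$ for some $a>0$, and $f\approx g$ means that $f-g$ is negligible. A negligible signal remains negligible after division by any power of $\varepsilon_i$. "Eventually" means for all sufficiently large $t$. Bounds and upper limits of measurable signals are essential ones. The index $i$ is dropped when one follower is considered.

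The architecture is a cascade. The network interface produces a center $\hat c$, a radius $\hat r$, and a speed estimate $\gamma$. A filter converts them into a reference $z$, which the recovery law enforces on the plant.

### A. Command Filter and Error Dynamics

For an order $d\ge1$ and continuous inputs $\hat c$, $R>0$, and $\gamma>0$, consider

$$\begin{aligned}
\dot\xi_j&=\xi_{j+1}+\tbinom d{j+1}\tau^{-j-1}(\hat c-\xi_0),\qquad 0\le j<d,\quad \xi_d=0,\\
z^{(d)}&=\sum_{j=0}^{d-1}\tbinom dj\tau^{j-d}\big(\xi_j-z^{(j)}\big),\\
\dot\tau&=\alpha\,\frac{\tau^\circ-\tau}{\tau^\circ+\tau},\qquad \tau^\circ=\frac{\beta R}{\gamma},\quad \tau(0)>0.
\end{aligned} \tag{4}$$

On compact time intervals, $\tau^\circ$ and hence $\tau$ stay between positive constants. The other equations are linear, so (4) has a unique complete solution.

**Lemma 1.** For $d\ge1$ and $Q\ge1$, there are $\alpha,\beta,C>0$, depending only on $(d,Q)$, with the following property. Suppose that $\gamma\to\bar\gamma\in(0,\infty)$. Suppose also that, on some interval $[t_0,\infty)$, there are bounded $Q\bar\gamma$-Lipschitz functions $\tilde c,R_-,R_+$ with

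$$\tilde c\approx\hat c,\qquad \varepsilon/3\le R_-\le R\le R_+.$$

Then eventually

$$\|z-\tilde c\|\le R_+/8,\qquad \|z^{(j)}\|\le C\bar\gamma^{\,j}R_-^{1-j}\quad(1\le j\le d). \tag{5}$$

The filter states and $z^{(d)}$ are bounded if $\liminf R_->0$, or if $\hat c\approx c_*$ for some $c_*\in W^{d,\infty}$.

*Proof.* Assume for the moment that $\tau$ and $\varepsilon/\tau$ are bounded. Let $1\le q\le d$, and let $c_*\approx\hat c$ have a $B$-Lipschitz derivative of order $q-1$, where $B>0$. Put $c_j=c_*^{(j)}$ for $j<q$ and $c_j=0$ for $j\ge q$. For $0\le j\le d$, define

$$\zeta_j=\tau^{j-q}(\xi_j-c_j),\qquad \zeta_j'=\tau^{j-q}(z^{(j)}-c_j).$$

Then $\zeta_d=0$ and $\zeta_d'=\sum_{j<d}\binom dj(\zeta_j-\zeta_j')$. For $j<d$,

$$\begin{aligned}
\tau\dot\zeta_j&=(j-q)\dot\tau\zeta_j+\zeta_{j+1}-\tbinom d{j+1}\big(\zeta_0-\tau^{-q}(\hat c-c_*)\big)-\mathbf 1_{\{j=q-1\}}c_*^{(q)},\\
\tau\dot\zeta_j'&=(j-q)\dot\tau\zeta_j'+\zeta_{j+1}'-\mathbf 1_{\{j=q-1\}}c_*^{(q)}.
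\end{aligned}$$

Stacking the variables with $j<d$ gives $\tau\dot\zeta=(\mathcal A+\dot\tau\mathcal D)\zeta+b$. Here $\|\mathcal D\|\le d$, and eventually $\|b\|\le2B$. The matrix $\mathcal A$ does not depend on $q$. In each output coordinate, it is block triangular with two companion blocks, each with characteristic polynomial $(s+1)^d$.

Let $\mathcal A^T\mathcal P+\mathcal P\mathcal A=-I$, and choose $\alpha=1/(4d\|\mathcal P\|)$. Since $|\dot\tau|\le\alpha$, eventually

$$\tau\frac{d}{dt}\,\zeta^T\mathcal P\zeta\le-\tfrac12\|\zeta\|^2+4B\|\mathcal P\|\|\zeta\|.$$

As $\tau$ is bounded, there is $C_0=C_0(d)$ such that eventually

$$\|\xi_j-c_j\|,\ \|z^{(j)}-c_j\|\le C_0B\tau^{q-j}\qquad(0\le j\le d). \tag{6}$$

Now choose $\beta=Q^{-1}\min\{\alpha/16,\,1/(32C_0)\}$. The functions $\tau_-=\beta R_-/(2\bar\gamma)$ and $\tau_+=2\beta R_+/\bar\gamma$ are $\alpha/8$-Lipschitz, and they eventually enclose $\tau^\circ$. While $\tau\ge2\tau_+$, we have $\dot\tau\le-\alpha/3$, so $\tau-2\tau_+$ decreases at rate at least $\alpha/12$. While $\tau\le\tau_-/2$, we have $\dot\tau\ge\alpha/3$, so $\tau-\tau_-/2$ increases at rate at least $\alpha/4$. Hence eventually

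$$\frac{\beta R_-}{4\bar\gamma}\le\tau\le\frac{4\beta R_+}{\bar\gamma}. \tag{7}$$

This argument does not use the temporary assumption, and (7) establishes it.

Taking $q=1$, $c_*=\tilde c$, and $B=Q\bar\gamma$ in (6), and using (7), gives (5) and the first boundedness claim. Taking $q=d$ gives the second. ∎

### B. Local Recovery

Given a reference $z$, put $\tilde y=y-z$ and $s_k=(\frac d{dt}+1)^{d_k-1}\tilde y_k$. The vector $s$ is computed from $x$ and the filter states. With $\varphi(t)=e^{\lambda t}-1$, set

$$\varsigma=\varphi s,\qquad v=-\frac{\varsigma}{1-\|\varsigma\|^2},\qquad u_{\rm nom}=\psi^{-1}v. \tag{8}$$

Since $\varphi(0)=0$, every initial state is allowed. Write $z^{[d]}=\operatorname{col}_k(z_k^{(d_k)})$. The next result adapts the funnel argument of [8], [9] to (3).

**Theorem 1.** Let Assumptions 2 and 4 hold, and let $z$ be bounded with $z_k\in C^{d_k}$. Then (1), (3), (8) has a unique complete solution with $\|\varsigma\|<1$. The input $u_{\rm nom}$ is continuous, $\eta$ is bounded, $\tilde y_k^{(j)}\approx0$ for $j<d_k$, and

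$$\chi\limsup_{t\to\infty}\|\psi u_{\rm nom}\|\le\limsup_{t\to\infty}\|L\eta+\psi f-z^{[d]}\|. \tag{9}$$

If all $z_k^{(j)}$ with $j\le d_k$ are bounded, then so are $x$, $u_{\rm nom}$, and $u$.

*Proof.* There is a unique maximal solution on some $[0,T)$ in the open domain $\|\varsigma\|<1$. Since $\|s\|<1/\varphi$ for $t>0$, the signal $s$ is bounded. The errors $\tilde y_k^{(j)}$, $j<d_k$, are outputs of stable linear systems driven by $s$. They are therefore bounded, and so are $y$ and $\eta$.

We have $\dot s=\Delta v+g$, where $g$ is the sum of $L\eta+\psi f-z^{[d]}$ and a linear function of these errors. Thus, for almost all $t>0$,

$$\frac12\frac d{dt}\|\varsigma\|^2\le\varphi\|\varsigma\|\Big(\frac{\dot\varphi}{\varphi^2}+\|g\|-\chi\|v\|\Big). \tag{10}$$

The norm $\|v\|$ increases with $\|\varsigma\|$ and tends to infinity as $\|\varsigma\|\to1$. If $T<\infty$, then $x$ and $g$ are bounded on $[0,T)$, and (10) keeps $\|\varsigma\|$ away from $1$ on $[T/2,T)$. This contradicts maximality. Hence $T=\infty$, $s\approx0$, and the errors are negligible.

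Let $G$ exceed the right side of (9). Since $\dot\varphi/\varphi^2\to0$, for large $t$ the norm $\|\varsigma\|$ decreases at a rate bounded away from zero whenever $\chi\|v\|\ge G$. This proves (9). The last claim follows from (9) and Assumption 4. ∎

### C. Network Interface and Certified Depth

Let $\Psi_\ell:\mathbb R^m\to\mathbb R^n$ be polynomial maps, specified below, and let $\kappa_i(t)=2\lambda_ie^{\lambda_it}$. Follower $i$ transmits $(\sigma_i,\gamma_i)$, where

$$\dot\sigma_i=-\kappa_i\vartheta_i,\qquad \vartheta_i=\sum_{j\in\mathcal F}a_{ij}(\sigma_i-\sigma_j)+\sum_{\ell\in\mathcal T}a_{i\ell}\big(\sigma_i-\Psi_\ell(\phi_\ell)\big), \tag{11}$$

$$\begin{aligned}
\dot p_{i\ell}&=\kappa_i(\phi_\ell-p_{i\ell}),\qquad p_{i\ell}(0)=\phi_\ell(0)\qquad(a_{i\ell}>0),\\
\dot\gamma_i&=\kappa_i[g_i-\gamma_i]_+,\qquad \gamma_i(0)>0,\\
g_i&=\max\big(\{\gamma_j:a_{ij}>0\}\cup\{\|\dot p_{i\ell}\|:a_{i\ell}>0\}\big).
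\end{aligned} \tag{12}$$

The receiving follower evaluates $\Psi_\ell$, so leaders disclose only their positions. In the upper bounds below, $\nu$ is a common Lipschitz constant of the leaders with $\nu\ge\max_j\gamma_j(0)$. It is used only in the analysis, and the values $\gamma_j(0)$ may be arbitrarily small.

**Lemma 2.** Under Assumptions 1 and 3, system (11)–(12) has a unique complete solution, which is bounded. Moreover:

(a) $\sigma_i\approx\sigma_i^*:=\sum_\ell W_{i\ell}\Psi_\ell(\phi_\ell)$.

(b) $\gamma_i$ is nondecreasing with limit $\bar\gamma_i\le2\nu$. For each $\ell\in\mathcal T_i$, there is a $\bar\gamma_i$-Lipschitz function $\tilde\phi_\ell\approx\phi_\ell$.

*Proof.* The right sides are globally Lipschitz in the state on compact time intervals, which gives existence and uniqueness. Boundedness follows from the estimates below.

(a) Consider one scalar component, and write $\vartheta=H_F\sigma-b$ with $|\dot b_i|\le B$. The velocity $v=\dot\sigma$ satisfies

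$$\dot v_i=\lambda_iv_i-\kappa_i\big((H_Fv)_i-\dot b_i\big).$$

Let $q=H_F^{-1}\mathbf 1>0$ and $V=\max_i|v_i|/q_i$. The off-diagonal entries of $H_F$ are nonpositive, so $\operatorname{sign}(v_i)(H_Fv)_i\ge V(H_Fq)_i=V$ at a maximizing index. Almost everywhere, for such an index,

$$\dot V\le\lambda_iV-\kappa_i(V-B)/q_i.$$

For large $t$, this is nonpositive whenever $V\ge2B$. Hence $v$ is bounded, and $\sigma-\sigma^*=H_F^{-1}\vartheta=O(1/\min_j\kappa_j)$.

(b) We have $\ddot p_{i\ell}=(\lambda_i-\kappa_i)\dot p_{i\ell}+\kappa_i\dot\phi_\ell$, $\dot p_{i\ell}(0)=0$, and $\lambda_i\le\kappa_i/2$. Therefore $\|\dot p_{i\ell}\|\le2\nu$, and $p_{i\ell}\approx\phi_\ell$. It follows that $\max_i\gamma_i$ cannot increase beyond $2\nu$. Each $\gamma_i$ is nondecreasing, and

$$\int_t^\infty[g_i-\bar\gamma_i]_+\,ds\le\int_t^\infty\frac{\dot\gamma_i}{\kappa_i}\,ds\le\frac{\bar\gamma_i}{\kappa_i(t)}. \tag{13}$$

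In particular, $\bar\gamma_j\le\bar\gamma_i$ whenever $a_{ij}>0$.

Let $j$ be the first follower on a path from $\ell$ to $i$, and let $\Pi$ be the projection onto the centered ball of radius $\bar\gamma_j\le\bar\gamma_i$. Set

$$\tilde\phi_\ell(t)=p_{j\ell}(t)+\int_t^\infty(\dot p_{j\ell}-\Pi\dot p_{j\ell})\,ds.$$

The integral is negligible by (13), and the derivative of $\tilde\phi_\ell$ is $\Pi\dot p_{j\ell}$. ∎

We use two choices of $\Psi_\ell$. Each comes with a target $c_i(t)$ and constants $\theta_i$ and $Q_c$.

**Anonymous mode.** For every leader, let $\Psi_\ell(\phi)$ list the monomials of degrees one to three, so that $n=\binom{m+3}3-1$. Regard $\sigma_i$ as a linear functional $\hat E$ on polynomials of degree at most three, with $\hat E1=1$. Define

$$\hat c_i=\hat E\phi,\qquad \hat\mu_q(e)=\hat E\big[(e^T(\phi-\hat c_i))^q\big],\qquad
\hat r_i=\min_{\|e\|=1}\frac{\hat\mu_2(e)^2}{|\hat\mu_3(e)|+|\hat\mu_2(e)|^{3/2}+\varepsilon_i^3}. \tag{14}$$

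For the analysis, put $c_i=\sum_\ell W_{i\ell}\phi_\ell$, $\theta_i=\underline W_i$, and $Q_c=1$.

This mode uses no global information, but $\underline W_i$ can be small on large graphs. The second mode avoids this loss by means of an auxiliary selector. Selectors that combine Lipschitz continuity with barycentric constructions were studied in [14]. We give a direct proof of the version needed here and claim no novelty for it.

**Lemma 3.** There is a map $\mathfrak c$ from the nonempty compact convex subsets of $\mathbb R^m$ to $\mathbb R^m$ that is $m^{3/2}9^m$-Lipschitz for the Hausdorff distance and satisfies $\operatorname{dep}(\mathfrak c(K),K)\ge w(K)/(2^mm!)$.

*Proof.* Let $D_k$ be the length of the projection of $K$ on axis $k$, and let $D=\max_kD_k$. Let $S_kK$ be the section of $K$ over the midpoint of that projection. Define the Minkowski combination

$$T_kK=\rho\,S_kK+(1-\rho)K\subseteq K,\qquad \rho=D_k/D,$$

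with $\rho=1$ if $D=0$.

We claim that $T_k$ is 9-Lipschitz for the Hausdorff distance of the maximum norm. Let $K'$ be at distance $\delta$ from $K$, and mark its data by primes. Given $a\in S_kK$ and $b\in K$, choose $a'',b'\in K'$ within $\delta$ of them. Coordinate $k$ of $a''$ is within $2\delta$ of the midpoint for $K'$. Move $a''$ toward a point of $K'$ at the opposite end of the projection. After a fraction at most $4\delta/D_k'$ of the segment, we reach a point $a'\in S_kK'$. If $D_k'=0$, take $a'=a''$. In both cases, $\rho'\|a'-a''\|_\infty\le4\delta$. Also,

$$|\rho'-\rho|D\le\rho'|D-D'|+|D_k'-D_k|\le4\delta.$$

Thus $\rho'a'+(1-\rho')b'$ is within $4\delta+\delta+4\delta$ of $\rho a+(1-\rho)b$. The claim follows by symmetry.

The Steiner point $\operatorname{st}(K)=m\int h_K(e)\,e\,d\mu(e)$, where $\mu$ is the uniform probability measure on the unit sphere, belongs to $K$ [15]. The formula shows that it is $m$-Lipschitz. Define

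$$\mathfrak c(K)=\frac1{m!}\sum_\pi\operatorname{st}\big(T_{\pi(m)}\cdots T_{\pi(1)}K\big),$$

where $\pi$ runs over all permutations. This map has the stated Lipschitz constant.

Consider a permutation that takes, at each step, an unused axis of largest current length. Then $\rho=1$ at every step, and the final set is a point. Passing to a middle section retains at least half the maximum of a nonnegative concave function. Indeed, the segment from a maximizer to the opposite end meets the section within its first half. Applying this $m$ times to $\operatorname{dep}(\cdot,K)$ shows that the final point has depth at least $2^{-m}w(K)$. The other terms of the average have nonnegative depth, so concavity completes the proof. ∎

**Labeled mode.** Suppose that $N$ is known and that followers know the labels of their leader neighbors. Let $\Psi_\ell(\phi)\in\mathbb R^{N(m+1)}$ contain $(1,\phi)$ in block $\ell$ and zeros elsewhere. Denote the blocks of $\sigma_i$ by $(\hat W_\ell,\hat b_\ell)$, put $\hat b=\sum_\ell\hat b_\ell$, and define

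$$\hat{\mathcal K}_i=\operatorname{co}\Big\{\hat b+\frac{\hat b_\ell-\hat W_\ell\hat b}{\max\{\hat W_\ell,(1+t)^{-1}\}}:\ell\in\mathcal T\Big\},\qquad
\hat c_i=\mathfrak c(\hat{\mathcal K}_i),\qquad \hat r_i=\theta_iw(\hat{\mathcal K}_i). \tag{15}$$

Here $\theta_i=1/(2^mm!)$, $c_i=\mathfrak c(\mathcal K_i)$, and $Q_c=m^{3/2}9^m$.

In both modes, $\hat c_i$ and $\hat r_i\ge0$ are continuous functions of $(t,\sigma_i)$.

**Lemma 4.** Let Assumptions 1 and 3 hold, and put $\delta_i=\operatorname{dep}(c_i,\mathcal K_i)$. In either mode, $\delta_i\ge\theta_iw_i$ and $\hat c_i\approx c_i$. Moreover, $\hat r_i\approx r_i$ for a function $r_i$ satisfying

$$\tfrac12(\theta_iw_i+\varepsilon_i)\le r_i+\varepsilon_i\le\delta_i+\varepsilon_i. \tag{16}$$

*Proof.* Consider first the labeled mode. By Lemma 2(a), point $\ell$ in (15) differs negligibly from $\phi_\ell$ if $\ell\in\mathcal T_i$, and from $\sum_{\ell'}W_{i\ell'}\phi_{\ell'}\in\mathcal K_i$ otherwise. The Hausdorff distance between $\hat{\mathcal K}_i$ and $\mathcal K_i$ is therefore negligible. Lemma 3 gives the claims with $r_i=\theta_iw_i$.

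In the anonymous mode, $\hat c\approx c$ by Lemma 2(a). Fix $t$ and a unit vector $e$. Let $X$ take the value $e^T(\phi_\ell-c)$ with probability $W_{i\ell}$, for $\ell\in\mathcal T_i$. Put

$$\mu_q=EX^q,\qquad b=\max X,\qquad a=-\min X,\qquad D=a+b\ge2w.$$

Since $EX=0$, we have $b=E(b-X)\ge\theta D$. Hence $\delta=\min_eb\ge\theta w$.

Let $F(e)=\mu_2^2/(|\mu_3|+\mu_2^{3/2}+\varepsilon^3)$ and $r=\min_eF(e)$. The Cauchy–Schwarz inequality with the nonnegative weight $b-X$ gives

$$\mu_2^2=\big(E[(b-X)X]\big)^2\le E[b-X]\,E[(b-X)X^2]=b(b\mu_2-\mu_3).$$

If $b\le\sqrt{\mu_2}$, this implies $F(e)\le b$. Otherwise $F(e)\le\sqrt{\mu_2}<b$. Thus $r\le\delta$.

For the lower bound, note that

$$\mu_2\ge\theta(a^2+b^2)\ge\theta D^2/2,\qquad |\mu_3|\le D\mu_2,\qquad \sqrt{\mu_2}\le D/2. \tag{17}$$

If $\varepsilon^3\le D\mu_2/2$, then $F(e)\ge\mu_2/(2D)\ge\theta w/2$. Otherwise $\varepsilon^3>\theta D^3/4\ge(\theta w)^3$. In both cases $F(e)+\varepsilon\ge(\theta w+\varepsilon)/2$, which proves (16).

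Finally, $\hat\mu_q-\mu_q$ is negligible uniformly in $e$. On bounded sets, the quotient in (14) has Lipschitz constant $O(\varepsilon^{-6})$ in the two moments. Hence $\hat r\approx r$. ∎

The state $\sigma_i$ is larger than the $m$-dimensional message of [1]. Standard frequency multiplexing reduces the message to two scalars.

**Lemma 5.** If the followers share a clock and a common rate $\lambda$, the conclusions of Lemma 2 can be obtained by transmitting $\gamma_i$ and one further bounded scalar.

*Proof.* Put $\omega=e^{\lambda t/2}$ and $G(\omega)=\operatorname{col}(\cos\omega,\dots,\cos n\omega)$. Run (11) with scalar states $\sigma_i^0$ and the leader signals $\omega^{-1}G^T\Psi_\ell(\phi_\ell)$, which are bounded and Lipschitz in $t$. The proof of Lemma 2(a) gives $\omega\sigma_i^0=G^T\sigma_i^*+O(1/\omega)$.

Generate $\sigma_i$ locally by $d\sigma_i/d\omega=G(\omega\sigma_i^0-G^T\sigma_i)$. The error $\tilde\sigma=\sigma_i-\sigma_i^*$ satisfies

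$$d\tilde\sigma/d\omega=-GG^T\tilde\sigma+O(1/\omega).$$

Solutions of the homogeneous periodic equation have nonincreasing norm. If the norm is constant over a period, then $G^T\tilde\sigma\equiv0$. The solution is then constant, and it is zero because the cosines are linearly independent. The period map therefore has norm less than one, and the forced solution is $O(1/\omega)$. ∎

### D. Interconnection and Physical-Output Containment

Follower $i$ runs (4) with $d=\bar d_i$, the constants of Lemma 1 for $Q=5Q_c$, and the inputs $\hat c_i$, $\gamma_i$, and

$$R_i=\hat r_i+\varepsilon_i.$$

It applies (8) to the resulting reference $z_i$.

**Theorem 2.** Let Assumptions 1–4 hold, and use either mode. For every initial plant state, the closed loop has a unique complete solution. The nominal inputs are continuous, and $y_i$, $\eta_i$, and the network states are bounded. For every follower, eventually

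$$\operatorname{dep}\big(y_i(t),\mathcal K_i(t)\big)\ge\tfrac12\big(\theta_iw_i(t)-\varepsilon_i(t)\big), \tag{18}$$

$$\|z_i^{(j)}(t)\|\le\frac{C\nu^j}{\big(\theta_iw_i(t)+\varepsilon_i(t)\big)^{j-1}}\qquad(1\le j\le\bar d_i). \tag{19}$$

The bound (19) also holds for $|y_{ik}^{(j)}(t)|$ when $1\le j<d_k^i$.

If $\rho_i:=\liminf_{t\to\infty}(\theta_iw_i+\varepsilon_i)>0$, then all states and inputs of follower $i$ are bounded, and

$$\chi_i\limsup_{t\to\infty}\|\psi_iu_{i,\rm nom}\|\le\limsup_{t\to\infty}\|L_i\eta_i+\psi_if_i\|+C\max_k\frac{\nu^{d_k^i}}{\rho_i^{\,d_k^i-1}}. \tag{20}$$

In the anonymous mode, they are also bounded if $\phi_\ell\in W^{\bar d_i,\infty}$ for all $\ell\in\mathcal T_i$. The constant $C$ depends only on $m$ and $\bar d_i$.

*Proof.* Form $\tilde c,\tilde w,\tilde\delta$ from the functions $\tilde\phi_\ell$ of Lemma 2(b), in the same way that $c,w,\delta$ are formed from $\phi_\ell$. They are bounded and differ negligibly from $c,w,\delta$, and $\tilde w,\tilde\delta\ge0$. Their Lipschitz constants are at most $Q_c\bar\gamma$, $\bar\gamma$, and $2Q_c\bar\gamma$, respectively. Put

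$$R_-=(\theta\tilde w+\varepsilon)/3,\qquad R_+=2(\tilde\delta+\varepsilon).$$

Since $\dot\varepsilon\to0$, both functions are eventually $5Q_c\bar\gamma$-Lipschitz. Negligible signals are $o(\varepsilon)$, so Lemma 4 gives $R_-\le R\le R_+$ eventually.

Lemma 1 now applies. In particular, $z$ is bounded, so Theorem 1 applies as well. Existence, uniqueness, continuity, and the first boundedness statement follow along the cascade.

By (5), $y\approx z$, and $c\approx\tilde c$, the distance $\|y-c\|$ is eventually at most $(\delta+\varepsilon)/4$ plus a negligible term. Hence eventually $\|y-c\|\le(\delta+\varepsilon)/2$, and

$$\operatorname{dep}(y,\mathcal K)\ge\delta-\|y-c\|\ge(\delta-\varepsilon)/2\ge(\theta w-\varepsilon)/2.$$

This is (18). Inequality (19) follows from (5), because $\bar\gamma\le2\nu$ and eventually $R_-\ge(\theta w+\varepsilon)/4$. Its right side is bounded away from zero, so doubling $C$ absorbs the negligible errors $\tilde y_k^{(j)}$.

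If $\rho_i>0$, then $\liminf R_->0$. In the anonymous mode with leaders in $W^{\bar d_i,\infty}$, we have $\hat c\approx c\in W^{\bar d_i,\infty}$. In both cases, Lemma 1 and Theorem 1 give boundedness. Finally, (20) follows from (9) and (19), after enlarging $C$. ∎

**Corollary 1.** In the setting of Theorem 2, the following hold.

(a) If $\varepsilon_i$ is constant, then for every admissible motion the states and inputs of follower $i$ are bounded, and eventually $\operatorname{dist}(y_i,\operatorname{co}\Phi_L)\le\varepsilon_i/2$.

(b) If $\varepsilon_i\to0$, then $\operatorname{dist}(y_i,\mathcal K_i)\to0$ for every admissible motion.

(c) If $\varepsilon_i\to0$ and $\liminf w_i>0$, then $y_i(t)$ lies in the interior of $\operatorname{co}\Phi_L(t)$ after a finite time, and the states and inputs of follower $i$ are bounded.

*Proof.* Use (18), the inclusion $\mathcal K_i\subseteq\operatorname{co}\Phi_L$, and the fact that $\rho_i>0$ in (a) and (c). ∎

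**Remark 1.** Part (a) gives the containment conclusion of [1, Corollary 1] with a residual chosen by the designer. Part (c) removes the residual. The entry time depends on the realization and is not prescribed. In (b), the input may be unbounded, and Theorem 4(b) below shows that this cannot be avoided in general. As with the shrinking boundary layers of [1], some feedback gains are unbounded in time, and no robustness to measurement noise is claimed.

### E. Necessity and Optimality

Call an admissible motion *containable* for follower $i$ if some trajectory of (1) with bounded state and input satisfies $\operatorname{dist}(y_i,\mathcal K_i)\to0$. This trajectory may be chosen with full knowledge of the future. Call the motion *robustly containable* if every admissible motion in some neighborhood of it, for the supremum norm, is containable.

If $\bar d_i=1$, Theorem 2 shows that every admissible motion is containable. Otherwise, let $P_i$ select the channels with $d_k^i\ge2$, and let $w_i^+(t)$ be the inradius of $P_i\mathcal K_i(t)$ in the space of these channels.

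**Theorem 3.** Let Assumptions 1–4 hold, and let $\bar d_i\ge2$. A motion is robustly containable for follower $i$ if and only if

$$\liminf_{t\to\infty}w_i^+(t)>0. \tag{21}$$

Moreover, one continuous distributed controller, using neither leader labels nor graph information, achieves $\operatorname{dist}(y_i,\mathcal K_i)\to0$ with bounded states and inputs for every admissible motion satisfying (21).

*Proof. Necessity.* Suppose that (21) fails, and fix $\rho\in(0,1/4)$. Choose times $t_n\ge1$, at least one unit apart, such that $w_i^+(t_n)\to0$ and $\phi_\ell(t_n)\to a_\ell$, with $\|\phi_\ell(t_n)-a_\ell\|\le\rho$ for all $n$ and $\ell$. The hull of the points $P_ia_\ell$, $\ell\in\mathcal T_i$, has empty interior. Hence there is a unit vector $e$, supported on the selected channels, for which $e^Ta_\ell$ has the same value $a$ for all $\ell\in\mathcal T_i$.

On each interval $|t-t_n|\le2\rho$, replace $\phi_\ell$ by

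$$(1-b)\phi_\ell+b\,(a_\ell+|t-t_n|e),\qquad b=\min\{1,\,2-|t-t_n|/\rho\}.$$

Each leader is displaced by at most $(2\nu+3)\rho$, and the new motion is bounded and Lipschitz.

Suppose that the new motion is containable. Then $g=e^Ty_i$ satisfies $|\ddot g|\le G$ for some $G$, by (1). Also, $g(t_n+s)\to a+|s|$ for $|s|\le\rho$. Letting $n\to\infty$ in

$$g(t_n+s)-2g(t_n)+g(t_n-s)\le Gs^2$$

gives $2s\le Gs^2$ for all $s\in(0,\rho]$, which is impossible. Since $\rho$ is arbitrary, the original motion is not robustly containable.

*Sufficiency.* Condition (21) is open in the supremum norm, so it suffices to construct the controller. If every channel is selected, Corollary 1 already does so. In general, the channels of relative degree one must compensate for the smoothing of the others.

Use the anonymous maps $\Psi_\ell$ and a tolerance $\varepsilon\to0$. For every follower $j$, add the numbers $\|\phi_\ell\|$ with $a_{j\ell}>0$ to the maximum defining $g_j$. Lemma 2 remains valid, with another finite bound on $\bar\gamma_j$. By (13), the Lipschitz functions $[\|\phi_\ell\|-\bar\gamma_j]_+$ with $a_{j\ell}>0$ are integrable, so they tend to zero. Thus $\limsup\|\phi_\ell\|\le\bar\gamma_i$ for all $\ell\in\mathcal T_i$.

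Let $\hat\Sigma=\hat E[(\phi-\hat c)(\phi-\hat c)^T]$. Obtain $\hat S$ from $P\hat\Sigma P^T$ by raising every eigenvalue below $\varepsilon$ to $\varepsilon$. Run (4) with $d=\bar d_i$, $Q=24$, input $P\hat c$, and $R=\lambda_{\min}(\hat S)/\gamma$. Call its output $z^+$, and set

$$\hat q=\hat c+\hat\Sigma P^T\hat S^{-1}(z^+-P\hat c),\qquad \dot z^-=(1+t)(\hat q-z^-).$$

Apply (8) to the reference $z$ that equals $z^+$ in the selected channels and agrees with $z^-$ in the others.

For the analysis, put

$$\tilde c=\sum_\ell W_{i\ell}\tilde\phi_\ell,\quad X_\ell=\tilde\phi_\ell-\tilde c,\quad \Sigma=\sum_\ell W_{i\ell}X_\ell X_\ell^T,\quad S=P\Sigma P^T,\quad \varrho=\lambda_{\min}(S),$$

with sums over $\mathcal T_i$. Eventually $\|X_\ell\|\le3\bar\gamma$ and $\|\dot X_\ell\|\le2\bar\gamma$, so $\varrho$ is eventually $12\bar\gamma^2$-Lipschitz. The first inequality in (17) and condition (21) give $\liminf\varrho>0$. Consequently $\hat S\approx S$.

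Lemma 1 applies with $R_-=\varrho/(2\bar\gamma)$ and $R_+=2\varrho/\bar\gamma$. The filter states and the derivatives of $z^+$ up to order $\bar d_i$ are bounded, and eventually $\|z^+-P\tilde c\|\le\varrho/(4\bar\gamma)$. The vector $b=P^TS^{-1}(z^+-P\tilde c)$ then satisfies $|X_\ell^Tb|\le3/4$. Since $\sum_\ell W_{i\ell}X_\ell=0$, the point

$$q=\tilde c+\Sigma b=\sum_\ell W_{i\ell}(1+X_\ell^Tb)\,\tilde\phi_\ell$$

is eventually a convex combination of the $\tilde\phi_\ell$. Hence $\operatorname{dist}(q,\mathcal K_i)\to0$.

Furthermore, $Pq=z^+$, $\hat q\approx q$, and $q$ is eventually bounded and Lipschitz. The equation for $z^-$ therefore gives $z^--q=O(1/(1+t))$, so $\dot z^-$ is bounded and $z-q\to0$. Theorem 1 completes the proof. ∎

The last result bounds the effort from below. Part (a) uses a finite-difference argument of Landau–Kolmogorov type.

**Theorem 4.** Suppose that $|\mathcal T_i|\ge m+1$ and $d_k^i\ge2$ for some channel $k$.

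(a) Let $\nu>0$ and $w,\varepsilon\ge0$ be constants with $w+\varepsilon>0$. There is an admissible $\nu$-Lipschitz motion with $w_i\equiv w$ for which every trajectory with $\limsup\operatorname{dist}(y_i,\operatorname{co}\Phi_L)\le\varepsilon$ satisfies

$$\limsup_{t\to\infty}|y_{ik}^{(j)}(t)|\ge\frac{\nu^j}{2(3w+2\varepsilon)^{j-1}}\qquad(2\le j\le d_k^i). \tag{22}$$

(b) Fix the initial plant states and the attacks. Suppose that a deterministic causal controller achieves $\operatorname{dist}(y_i,\operatorname{co}\Phi_L)\to0$ for every admissible motion with $\liminf w_i>0$. Then $\ddot y_{ik}$ is unbounded for some admissible motion.

*Proof.* (a) Take a simplex with inradius $w$ whose projection on axis $k$ has length at most $3w$. For $w=0$, use a point, and for $m=1$, use an interval. Otherwise, place the base in $\{x_k=0\}$ and the apex at height $3w$ above an interior point of the base. As the base is dilated about that point, the inradius varies continuously from $0$ to the limit $3w/2$, so it takes the value $w$.

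Place all leaders at vertices, with each vertex occupied by a member of $\mathcal T_i$. Put $B=3w/2+\varepsilon$ and $T=4B/\nu$. Translate the simplex along axis $k$ by the triangular wave that has value $(-1)^n2B$ at time $nT$. Its speed is $\nu$.

Up to a constant, $y_{ik}(nT)$ is within $B+o(1)$ of $(-1)^n2B$. Its $j$th difference with step $T$ therefore has magnitude at least $2^j(B-o(1))$. That magnitude is at most $T^j$ times the essential supremum of $|y_{ik}^{(j)}|$ on $[nT,(n+j)T]$. This gives (22).

(b) We construct a 1-Lipschitz motion in stages. At stage $n$, move the leaders at speed at most one to the starting configuration of (a) with $\nu=1$, $w=1/n$, and $\varepsilon=0$, and then run that motion. Use scaled copies of one simplex, so that all positions stay in a fixed bounded set.

If stage $n$ lasted forever, the controller would achieve containment, and (22) would give $\limsup|\ddot y_{ik}|\ge n/6$. Hence, by some finite time, $|\ddot y_{ik}|$ has exceeded $n/7$ on a set of positive measure. Start the next stage after that time, and at least one time unit after the start of stage $n$. By causality, later stages do not alter this part of the response. The resulting motion is admissible, and $\ddot y_{ik}$ is unbounded. ∎

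**Remark 2.** For unattacked integrator chains, $y_{ik}^{(d_k^i)}$ is the input. With a constant tolerance, (20) and (22) then agree in the labeled mode up to a factor depending only on $m$ and $\bar d_i$. The same holds for exact containment when $w>0$ and the tolerance vanishes. In the anonymous mode, the gap contains an additional factor of at most $\underline W_i^{\,1-\bar d_i}$.

## IV. ILLUSTRATIVE EXAMPLE

We apply the results analytically to the quadrotor network of [1, Section IV]; no simulation is reported. There, $m=2$, every channel has relative degree four, and

$$\mathcal T_1=\{1\},\qquad \mathcal T_2=\mathcal T_3=\{1,2\},\qquad \mathcal T_4=\mathcal T_5=\mathcal T_6=\{1,2,3\}.$$

The leader paths used in [1] have bounded derivatives of every order. In the anonymous mode with $\varepsilon_i=1/(1+t)$, Theorem 2 gives convergence of all six outputs to the hull with bounded states and inputs. The design of [1] leaves a reported distance of up to $7.23$ m on its verification interval.

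Now let the leaders change velocity abruptly, while their triangle keeps an inradius bounded away from zero. By Corollary 1(c), followers 4–6 still remain inside the triangle after a finite time, with bounded inputs. For followers 1–3, the set $\mathcal K_i$ is a point or a segment, so Theorem 3 rules out robust exact containment in it with bounded signals. Adding one edge, from follower 4 to follower 1, makes every follower reachable from all three leaders. Corollary 1(c) then applies to the whole network.

## V. CONCLUSION

For bounded Lipschitz leaders, minimum-phase followers, and noise-free signals, the geometry of the leaders that reach a follower decides whether asymptotic containment in their hull is robustly possible with bounded signals. The hull must stay nondegenerate in the channels of relative degree at least two. When it stays nondegenerate in all channels, a continuous distributed controller keeps the attacked output inside it after a finite time, without knowing the leader speed, the hull size, or the graph. With labeled leaders, the effort has the optimal worst-case order uniformly over graphs. We have not determined whether an anonymous protocol of fixed dimension can attain the same uniformity.
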